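\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\VC}{VC}

\title{Uniform Approximation with Almost Every Smooth Activation Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks of fixed depth with the ReLU or ReQU activation approximate $r$-H\"older functions of $d$ variables to accuracy $\epsilon$ with $\mathcal O(\epsilon^{-d/2r})$ neurons. Whether a smooth transcendental activation improves this exponent is unknown even for the logistic function, and some specially designed activations do. We prove that almost none does. Take any piecewise Gevrey activation of sigmoidal type, such as $\tanh$, GELU, SiLU, softplus or ReQU, and add an arbitrarily small random analytic function. Almost surely, with arbitrary real weights chosen after the activation is known, the optimal error at width $N$ and any sufficiently large fixed depth has the exact order $(N^2\log N)^{-r/d}$. With $W$ parameters and unrestricted depth it is $W^{-2r/d}$, up to a logarithmic factor. These rates follow from almost sure bounds $\mathcal O(W\log W)$ and $\mathcal O(W^2\log W)$ on the VC dimension, whereas the Karpinski--Macintyre bound for smooth activations is quartic. Neither the exceptional null set nor the Gevrey condition can be removed from the VC bounds.
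\end{abstract}

\section{Introduction}

The cost of a multivariate approximation problem is the least number of parameters needed to reach a prescribed error $\epsilon$. For functions of smoothness $r$ in $d$ variables, polynomials and splines need about $\epsilon^{-d/r}$ parameters. Neural networks can work with the square root of this number. Abdeljawad \cite{Abd} showed that $\mathcal O(\epsilon^{-d/2r})$ neurons in a fixed number of layers suffice for the Rectified Quadratic Unit (ReQU) $\rho_2(x)=\max(0,x)^2$. If the depth may grow, even $\mathcal O(\epsilon^{-d/2r})$ parameters suffice for the ReLU \cite{YZ}.

The question behind such results is how the cost depends on the activation function. Upper bounds pass easily from one activation to another, because the usual activations can all imitate the ReLU. Lower bounds are the difficulty. They rest on the Vapnik--Chervonenkis (VC) dimension, and sharp estimates of it use algebraic geometry. They therefore cover the ReLU and the ReQU, but not smooth transcendental activations. Replacing such an activation by a nearby spline does not help directly, since a network with large weights can amplify the difference, however small it is.

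In this paper we determine the optimal rate for \emph{almost every} smooth activation, with no restriction on the weights. It is the rate of the ReLU and the ReQU. The situation resembles Diophantine approximation, where almost every number has irrationality exponent $2$ and the Liouville numbers form a residual null set. Here almost every activation has the exponent $2r/d$, while the perturbations of the ReQU that beat every algebraic rate along a subsequence form a residual set.

\subsection{Prior and Related Work}

For the ReLU, Nagler \cite{Nag} obtained the error $(N^2L^2\log N)^{-r/d}$ at width $\mathcal O(N)$ and depth $\mathcal O(L)$ for all $r>0$, concluding a long line of work. Zhang, Lu and Zhao \cite{ZLZ} showed how to transfer ReLU bounds to other activations. Our upper bounds come from these two sources. The link between lower bounds and the VC dimension is explained in \cite{Yar17,Sie}.

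Consider a network with $W$ parameters, $U$ hidden units and depth $L$. For piecewise polynomial activations its VC dimension is $\mathcal O(WL^2+WL\log W)$ and also $\mathcal O(WU)$ \cite{GJ,BMM,BHLM}. For the logistic function and other Pfaffian activations, Karpinski and Macintyre \cite{KM} derived the bound $\mathcal O(W^2U^2)$ from Khovanskii's theory of fewnomials. The classical lower bounds are $\Omega(W\log W)$ at fixed depth \cite{Maa} and $\Omega(W^2)$ in general \cite{KS}. This gap dates from the 1990s; see \cite[Chapter~8]{AB} and the recent account in \cite{LRWW}. Because of it, Yarotsky and Zhevnerchuk \cite[Sections~5 and~8]{YZ} could exclude only exponents above $4r/d$ for the logistic function. They asked whether $2r/d$ remains the limit for standard non-polynomial activations. Better estimates exist for one hidden layer \cite{BW,MM} and for restricted weights \cite{YZ}.

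No lower bound holds for all smooth activations. Maiorov and Pinkus \cite{MP} built an increasing analytic activation with which networks of one fixed size are dense in $C([0,1]^d)$; see also \cite{Yar21}. O-minimality excludes this behavior \cite{Kra}, but gives no growth rate for the VC dimension. Table~\ref{tab} summarizes these results.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
& Activation & Fixed depth, width $N$ & $W$ parameters\\
\hline
\cite{GJ,BMM} & piecewise polynomial & $(N^2\log N)^{-r/d}$ & $W^{-2r/d}$\\
\hline
\cite{KM,YZ} & logistic, $\tanh$ & $N^{-6r/d}$ & $W^{-4r/d}$\\
\hline
\cite{MP} & arbitrary analytic & none holds & none holds\\
\hline
This work & almost every Gevrey & $(N^2\log N)^{-r/d}$ & $(W^2\log W)^{-r/d}$\\
\hline
\end{tabular}
\caption{Lower bounds for the uniform error on the H\"older ball, with unrestricted weights. The known upper bounds are $(N^2\log N)^{-r/d}$ and $W^{-2r/d}$.}\label{tab}
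\end{table}

Our method has relatives outside network theory. Yomdin \cite{Yom} obtained quantitative genericity statements by combining polynomial approximation with semialgebraic geometry. Kaloshin and Hunt \cite{KH} used Newton interpolation to count periodic points of almost every diffeomorphism. Grigoriev \cite{Gri} proved that a generic smooth function generates an o-minimal structure, and \cite{BET} improves the fewnomial bound for random coefficients. The counting of sign matrices is borrowed from \cite{AFR}.

\subsection{Contributions}

\begin{itemize}
\item For almost every piecewise Gevrey activation, all architectures simultaneously have VC dimension $\mathcal O(W\min(L^2,U)\log W)$ (Theorem~\ref{thm:vc}). At fixed depth this has the order of Maass's lower bound.
\item For almost every such activation of sigmoidal type we obtain the exact approximation order at fixed depth, and the exact exponent at unrestricted depth, in every $L^p$ norm (Theorem~\ref{thm:main}). For activations that are smooth through the point at infinity we also find the depth that each rate requires (Corollary~\ref{cor:depth}).
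\item The VC bound fails on a residual set of perturbations of the ReQU, and it fails in smoothness classes beyond the Gevrey scale (Appendix~\ref{app:sharp}).
\end{itemize}

A statement about almost every activation does not decide a particular one. The question of \cite{YZ} for the unperturbed logistic function with unrestricted weights is not settled here. For that function we show only that a better exponent would require doubly exponential weights (Proposition~\ref{prop:fixed}).

\subsection{Notation}

We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants, and $\log$ is the natural logarithm. Let $\T=\R/2\pi\Z$ and $\|h\|_{C^n}=\max_{k\le n}\|h^{(k)}\|_\infty$. We put
\[
\varphi(x)=2\arctan x,\qquad \chi_k(t)=\cos kt+\sin kt\quad(k\in\Z).
\]
The $\chi_k$ are an orthonormal basis of the real space $L^2(\T,dt/2\pi)$. Since $e^{i\varphi(x)}=(1+ix)^2/(1+x^2)$, the function $\chi_k\circ\varphi$ is a polynomial of degree at most $2|k|$ divided by $(1+x^2)^{|k|}$. Coordinate vectors are denoted by $\mathbf e_k$.

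\subsection{Outline}

Section~\ref{sec:prelim} introduces the function classes, the activations and the networks. Section~\ref{sec:main} states and proves the main results. The auxiliary lemmas are proved in Appendix~\ref{app:proofs}, and Appendix~\ref{app:sharp} treats individual activations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Functions of H\"older and Gevrey smoothness}

Let $r=k+\alpha$ with $k\in\N_0$ and $0<\alpha\le1$. The H\"older ball $\mathcal H^{r,1}$ consists of the functions on $[0,1]^d$ whose derivatives of order at most $k$ are bounded by $1$, and whose derivatives of order $k$ are $\alpha$-H\"older with constant $1$. For a class $\mathcal F$ of continuous functions let
\[
\E_p(\mathcal F)=\sup_{f\in\mathcal H^{r,1}}\ \inf_{\Phi\in\mathcal F}\|f-\Phi\|_{L^p([0,1]^d)},\qquad 1\le p\le\infty .
\]
A smooth function $g$ on a compact interval or on $\T$ is \emph{Gevrey} if, for some $s>0$,
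\begin{equation}\label{eq:gevrey}
\|g^{(k)}\|_\infty\le (k+2)^{s(k+1)}\qquad\text{for all }k\ge0 .
\end{equation}
This is the union of the Gevrey classes of all orders. It contains the analytic functions.

\begin{definition}
A continuous $\rho:\R\to\R$ is \emph{admissible} if there are points $a_1<\dots<a_J$ with $a_1<0<a_J$ such that $\rho$ is Gevrey on each $[a_j,a_{j+1}]$ and
\[
\rho(x)=P_-(x)+g_-(1/x)\quad(x\le a_1),\qquad \rho(x)=P_+(x)+g_+(1/x)\quad(x\ge a_J).
\]
Here $P_\pm$ are polynomials, and $g_-$ and $g_+$ are Gevrey on $[1/a_1,0]$ and $[0,1/a_J]$, respectively.

An admissible $\rho$ is \emph{circular} if $\rho=g\circ\varphi$ with $g$ Gevrey on $\T$. It is \emph{sigmoidal} if it has distinct finite limits at $\pm\infty$, or if for some integer $k\ge1$ the quotient $\rho(x)/x^k$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$.
\end{definition}

The powers $\max(0,x)^k$ and $\arctan$ are admissible and sigmoidal. So are the logistic function, $\tanh$, softplus, ELU, SiLU and GELU. Indeed, on each tail these six differ from a polynomial by a function that is holomorphic and $\mathcal O(e^{-c|x|})$ in a sector. In the variable $u=1/x$, Cauchy's estimate bounds the $k$th derivative of this difference by $C^{k+1}k!\,|u|^{-k}e^{-c'/|u|}\le \widetilde C^{k+1}k!^2$. The zero function and the Gaussian $e^{-x^2}$ are circular.

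\begin{definition}\label{def:random}
Fix an admissible $\rho$ and $0<\delta\le1$. For $\xi\in[-1,1]^\Z$ put
\[
\sigma_\xi(x)=\rho(x)+\delta\sum_{k\in\Z}e^{-|k|}\,\xi_k\,\chi_k(\varphi(x)).
\]
``Almost every $\xi$'' refers to independent coordinates $\xi_k$, uniformly distributed on $[-1,1]$.
\end{definition}

The perturbation is real analytic, is bounded by $4\delta$, and has the same limit at $+\infty$ and $-\infty$. Its law does not depend on $\rho$. Our statements thus concern almost every admissible function in the manner of Hunt, Sauer and Yorke \cite{HSY}.

\subsection{Mathematical definitions of neural networks}

\begin{definition}
An \emph{architecture} $\A$ is a finite directed acyclic graph whose nodes are the inputs, at least one hidden unit, and one output unit. Each input has an outgoing edge and no incoming edge. The output unit has no outgoing edge. The parameters are one real weight per edge and one real bias per unit. The \emph{pre-activation} of a unit is its bias plus the weighted sum of its incoming values. A hidden unit applies the activation $\sigma$ to its pre-activation, and the output unit returns its pre-activation. We denote the output for the input $x$ and the parameter vector $\theta$ by $\Phi_\sigma(x;\theta)$.
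\end{definition}

We write $W$ for the number of parameters, $U$ for the number of hidden units, and $L$ for the depth, which is the largest number of hidden units on a directed path. Then $L\le U<W$, and there are at most $W$ inputs. Listing the edges shows that the number of architectures with at most $W$ parameters is at most
\begin{equation}\label{eq:arch}
W^2(4W^2+1)^W\le(3W)^{4W}.
\end{equation}
For a given input dimension $d$, let $\mathtt M_\sigma(W)$ be the set of all functions computed with at most $W$ parameters, by any architecture. Let $\mathtt N_\sigma(L,N)$ be the set computed by the fully connected layered architecture with $L$ hidden layers of $N$ units. This architecture has at most $(d+3)N^2L$ parameters.

The \emph{VC dimension} of a class of real functions is the largest $m$ for which there are points $x_1,\dots,x_m$ such that the vector $(\mathbf 1[\Phi(x_i)>0])_{i\le m}$ takes all $2^m$ values as $\Phi$ ranges over the class. We write $\VC(\A,\sigma)$ for the VC dimension of $\{\Phi_\sigma(\cdot\,;\theta):\theta\in\R^W\}$, with arbitrary real inputs.

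\section{Approximation error of smooth functions for almost every activation}\label{sec:main}

In the following theorems the activation is drawn once. The architecture, the weights, the inputs and the target function may all depend on it.

\begin{theorem}\label{thm:main}
Let $\rho$ be admissible and sigmoidal, and let $0<\delta\le1$. For almost every $\xi$, the activation $\sigma=\sigma_\xi$ has the following properties for all $r>0$, $d\in\N$ and $1\le p\le\infty$.
\begin{enumerate}
\item[(a)] There is $L_0=L_0(r,d)$ such that, for each fixed $L\ge L_0$,
\[
\E_p(\mathtt N_\sigma(L,N))\asymp (N^2\log N)^{-r/d}\qquad(N\ge2).
\]
\item[(b)] There are $c,C>0$ such that
\[
c\,(W^2\log W)^{-r/d}\le \E_p(\mathtt M_\sigma(W))\le C\,W^{-2r/d}\qquad(W\ge d+3).
\]
\end{enumerate}
\end{theorem}

In particular, the least number of neurons that achieves the error $\epsilon$ at a fixed depth $L\ge L_0$ has the order $\epsilon^{-d/2r}(\log(1/\epsilon))^{-1/2}$. The lower bounds come from the next theorem.

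\begin{theorem}\label{thm:vc}
Let $\rho$ be admissible and $0<\delta\le1$. For an architecture $\A$ put $\kappa=L$ if $\rho$ is circular, and $\kappa=\min(L^2,U)$ otherwise. For almost every $\xi$ there is $C<\infty$ such that
\[
\VC(\A,\sigma_\xi)\le C\,W\kappa\log W\qquad\text{for every architecture }\A .
\]
\end{theorem}

For circular activations we recover the whole trade-off between depth and rate that \cite{YZ} established for the ReLU.

\begin{corollary}\label{cor:depth}
Let $\rho$ be circular. For almost every $\xi$ the following holds whenever $r/d<\gamma<2r/d$. Networks with activation $\sigma_\xi$ and $W$ parameters attain the uniform error $\mathcal O(W^{-\gamma})$ on $\mathcal H^{r,1}$ at depth $\mathcal O(W^{\gamma d/r-1})$, and they need depth $\Omega(W^{\gamma d/r-1}/\log W)$ to do so.
\end{corollary}

\begin{remark}[Idea of the proof]
A computation with $q$ evaluations of the activation sees only $q$ of its values. We approximate the activation by a piecewise rational function, and then interpolate the remainder at those $q$ points. The computation is unchanged, so large weights have no error to amplify. The price is a tiny shift of about $2q$ of the coefficients $\xi_k$, and this shift depends on the weights. It can change what the network is able to compute only if $\xi$ lies very near the boundary of a semialgebraic set, which is unlikely.
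\end{remark}

We need three lemmas. A continuous function $\tau:\R\to\R$ has \emph{complexity at most $K$} if $\R$ is the union of at most $K$ closed intervals with disjoint interiors, called \emph{pieces}, on each of which $\tau=P/Q$ for polynomials of degree at most $K$, where $Q$ has no zero on the piece.

\begin{lemma}\label{lem:approx}
Let $\rho$ be admissible. There is $A\in\N$ such that, for every $n\ge2$,
\[
\rho=\rho_n+h_n\circ\varphi ,
\]
where $\rho_n$ has complexity at most $n^A$, and $h_n\in C^n(\T)$ satisfies $\|h_n\|_{C^n}\le2^{-n}$. If $\rho$ is circular, then $\rho_n$ can be chosen with a single piece.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:approx}.
\end{proof}

The next estimate does not depend on the position of the nodes. This is essential, because the weights can make the nodes cluster in any way.

\begin{lemma}\label{lem:interp}
Let $h\in C^{q+1}(\T)$ be real valued, and let at most $q$ points of $\T$ be given. There are real numbers $c_k$, $|k|<q$, with $|c_k|\le5\cdot2^q\|h\|_{C^{q+1}}$, such that $\sum_{|k|<q}c_k\chi_k$ agrees with $h$ at these points.
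\end{lemma}
\begin{proof}
See Appendix~\ref{ap:interp}.
\end{proof}

Shattering $m$ points involves $2^m$ parameter vectors, and hence too many nodes for Lemma~\ref{lem:interp}. We therefore consider only $m$ parameter vectors at a time, and treat the inputs as further unknowns. For a given architecture, an activation $\tau$ \emph{realizes} a matrix $\omega\in\{0,1\}^{m\times m}$ if there are inputs $x_1,\dots,x_m$ and parameter vectors $\theta_1,\dots,\theta_m$ with
\begin{equation}\label{eq:realize}
\omega_{ij}=\mathbf 1[\Phi_\tau(x_i;\theta_j)>0]\qquad\text{for all }i,j .
\end{equation}
If $\VC(\A,\tau)\ge m$, then $\tau$ realizes all $2^{m^2}$ matrices.

\begin{lemma}\label{lem:count}
There is an absolute constant $C_0\ge1$ such that an activation of complexity at most $K$ realizes at most
\[
2^{\,C_0\,mW\kappa\log(2mWK)}
\]
matrices, where $\kappa=\min(L^2,U)$. For an activation with a single piece this holds with $\kappa=L$.
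\end{lemma}
\begin{proof}
See Appendix~\ref{ap:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Fix an architecture with $W$ parameters. Below, ``$W$ large'' means that $W$ exceeds a number depending only on $\rho$ and $\delta$.

\medskip\noindent\emph{Step 1: Choice of parameters.}
With $A$ from Lemma~\ref{lem:approx}, put
\[
q=W^7,\qquad n=W^8,\qquad K=n^A+2n^2 .
\]
Choose $A'=A'(\rho)$ such that $2W^4K\le W^{A'}$ for all $W\ge2$, and put
\[
m=\lceil 2C_0A'\,W\kappa\log W\rceil .
\]
Since $1\le\kappa\le W$, we have $W\le m\le W^3$ for $W$ large. Consequently
\begin{equation}\label{eq:sizes}
m^2U\le q,\qquad 2mW\le q,\qquad C_0\,mW\kappa\log(2mWK)\le m^2/2 .
\end{equation}
For $\zeta=(\zeta_k)_{|k|\le n^2}\in\R^{2n^2+1}$ define
\[
\tau_\zeta=\rho_n+\delta\sum_{|k|\le n^2}e^{-|k|}\zeta_k\,\chi_k\circ\varphi .
\]
This function has complexity at most $K$, with the same pieces as $\rho_n$. On each piece $\tau_\zeta=P_\zeta/Q$, where $Q$ does not depend on $\zeta$ and $P_\zeta$ is affine in $\zeta$. Let
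\[
S^\omega=\{\zeta\in\R^{2n^2+1}:\tau_\zeta\text{ realizes }\omega\}.
\]
These sets are semialgebraic by the Tarski--Seidenberg theorem. By Lemma~\ref{lem:count} and \eqref{eq:sizes},
\begin{equation}\label{eq:overlap}
\text{each $\zeta$ belongs to at most $2^{m^2/2}$ of the sets $S^\omega$.}
\end{equation}
Let $\bar\xi=(\xi_k)_{|k|\le n^2}$. As $n\ge 256$, we have $k^ne^{-k}\le e^{-k/2}$ for $k>n^2$. The terms $\delta e^{-|k|}\xi_k\chi_k$ with $|k|>n^2$ therefore have total $C^n$ norm at most $5e^{-n^2/2}\le2^{-n}$. Together with Lemma~\ref{lem:approx}, this gives, for every $\xi$,
\begin{equation}\label{eq:split}
\sigma_\xi=\tau_{\bar\xi}+h\circ\varphi\quad\text{with}\quad h\in C^n(\T),\quad\|h\|_{C^n}\le2^{1-n}.
\end{equation}

\medskip\noindent\emph{Step 2: Exact replacement of the activation.}
Suppose that $\sigma_\xi$ realizes $\omega$, and fix inputs and parameters that witness this. The $m^2$ computations in \eqref{eq:realize} evaluate $\sigma_\xi$ on a set $Z$ of at most $m^2U\le q$ real numbers. Apply Lemma~\ref{lem:interp} to the function $h$ in \eqref{eq:split} and the points $\varphi(Z)$. Put $v_k=c_ke^{|k|}/\delta$ for $|k|<q$ and $v_k=0$ otherwise. Then
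\[
\tau_{\bar\xi+v}=\sigma_\xi\ \text{ on }Z,\qquad |v_k|\le\eta:=10\,\delta^{-1}(2e)^q\,2^{-n}.
\]
By induction along the graph, each of the $m^2$ computations gives the same value at every unit for $\tau_{\bar\xi+v}$ as for $\sigma_\xi$. Thus $\bar\xi+v\in S^\omega$.

List the indices $|k|<q$ as $k_1,\dots,k_D$, where $D=2q-1$, and define
\[
S_0^\omega=S^\omega,\qquad S_l^\omega=S_{l-1}^\omega+[-\eta,\eta]\,\mathbf e_{k_l}\quad(1\le l\le D).
\]
We have shown that
\begin{equation}\label{eq:incl}
\text{if $\sigma_\xi$ realizes $\omega$, then }\bar\xi\in S_D^\omega .
\end{equation}

\medskip\noindent\emph{Step 3: The enlarged sets are barely larger.}
We claim that every line $\{\zeta+t\mathbf e_{k_l}:t\in\R\}$ meets $S_{l-1}^\omega$ in at most
\[
\Lambda=K^q(2K+2)^{12q}
\]
intervals, single points included. We use the following form of the Milnor--Thom bound \cite{BO}. A subset of $\R^\nu$ defined by any number of polynomial equations and by $\mu$ strict or weak polynomial inequalities, all of degree at most $\Delta$ with $\Delta\ge2$, has at most $\Delta(2\Delta-1)^{\nu+\mu-1}$ connected components.

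Assign a piece to each hidden unit in each of the $m^2$ computations. There are at most $K^q$ assignments. For one assignment, take as unknowns $t$, shifts $u_1,\dots,u_{l-1}$, all $x_i$ and $\theta_j$, and the pre-activation $z$ and the value $y$ of each hidden unit in each computation. By \eqref{eq:sizes} there are at most $5q$ unknowns. Put $\zeta'=\zeta+t\mathbf e_{k_l}+\sum_{a<l}u_a\mathbf e_{k_a}$ and impose the following conditions:
\begin{itemize}
\item the quadratic equations that define the pre-activations;
\item the equations $y\,Q(z)=P_{\zeta'}(z)$ of the assigned pieces;
\item the inequalities $-\eta\le u_a\le\eta$, and those that place each $z$ in its assigned piece;
\item the $m^2$ inequalities \eqref{eq:realize}.
\end{itemize}
There are at most $7q$ inequalities, and all degrees are at most $K+1$. Hence the solution set has at most $(2K+2)^{12q}$ components, and so does its projection to the $t$-axis. The union of these projections over all assignments is $\{t:\zeta+t\mathbf e_{k_l}\in S_{l-1}^\omega\}$. This proves the claim.

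On such a line, $S_l^\omega$ arises from $S_{l-1}^\omega$ by extending each interval by $\eta$ at both ends. This adds length at most $2\eta\Lambda$. The coordinate $\xi_{k_l}$ has density at most $1/2$ and is independent of the others. Fubini's theorem gives $\mathbb P(\bar\xi\in S_l^\omega\setminus S_{l-1}^\omega)\le\eta\Lambda$, and therefore
\begin{equation}\label{eq:tube}
\mathbb P(\bar\xi\in S_D^\omega)\le\mathbb P(\bar\xi\in S^\omega)+2q\eta\Lambda .
\end{equation}

\medskip\noindent\emph{Step 4: Conclusion.}
Since $m^2\le q$, $n=Wq$ and $K\le W^{A'}$,
\[
\log_2\bigl(2^{m^2}\cdot2q\eta\Lambda\bigr)\le -Wq+\mathcal O(q\log W)+\log_2(1/\delta)\le0
\]
for $W$ large. Summing \eqref{eq:tube} over $\omega$ and using \eqref{eq:overlap}, we find
\[
\sum_\omega\mathbb P(\bar\xi\in S_D^\omega)\le2^{m^2/2}+1 .
\]
If $\VC(\A,\sigma_\xi)\ge m$, then by \eqref{eq:incl} the point $\bar\xi$ lies in all $2^{m^2}$ sets $S_D^\omega$. The latter event has probability at most $2^{-m^2}(2^{m^2/2}+1)\le2^{1-W^2/2}$.

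The series $\sum_W(3W)^{4W}2^{1-W^2/2}$ converges. By \eqref{eq:arch} and the Borel--Cantelli lemma, for almost every $\xi$ the bound $\VC(\A,\sigma_\xi)\le2C_0A'W\kappa\log W$ holds for all but finitely many architectures. Each remaining architecture is contained in a larger one that satisfies the bound, so its VC dimension is finite. Enlarging the constant completes the proof.
\end{proof}

Two standard facts connect this theorem with approximation. The first is in the style of \cite{Yar17,Sie}, and the second in the style of \cite{ZLZ}.

\begin{lemma}\label{lem:lower}
Let $V\ge1$, and let $\mathcal F\subset C([0,1]^d)$ be a union of at most $2^V$ classes, each of VC dimension at most $V$. Then $\E_1(\mathcal F)\ge c\,V^{-r/d}$ with $c=c(r,d)>0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:lower}.
\end{proof}

\begin{lemma}\label{lem:relu}
Let $\rho$ be admissible. For almost every $\xi$, the function $\sigma=\sigma_\xi$ is smooth near some point $x_0$ with $\sigma'(x_0)\sigma''(x_0)\neq0$. If $\rho$ is also sigmoidal, there is $b\in\N$ such that, for these $\xi$ and all $L'\ge2L$, every element of $\mathtt N_{\mathrm{ReLU}}(L,N)$ is a locally uniform limit of elements of $\mathtt N_\sigma(L',bN)$.
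\end{lemma}
\begin{proof}
See Appendix~\ref{ap:relu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\xi$ for which Theorem~\ref{thm:vc} and Lemma~\ref{lem:relu} hold. Since $\E_1\le\E_p\le\E_\infty$, it suffices to bound $\E_1$ from below and $\E_\infty$ from above.

For fixed $L$ and $d$, Theorem~\ref{thm:vc} bounds the VC dimension of $\mathtt N_\sigma(L,N)$ by $\mathcal O(N^2\log N)$. By \eqref{eq:arch}, the set $\mathtt M_\sigma(W)$ is a union of at most $(3W)^{4W}$ classes, each of VC dimension $\mathcal O(W^2\log W)$. Lemma~\ref{lem:lower} now gives both lower bounds.

By \cite[Theorem~3.1]{Nag}, there are $a\in\N$ and $C$, depending only on $r$ and $d$, such that
\[
\E_\infty(\mathtt N_{\mathrm{ReLU}}(a\ell,aM))\le C\,(M^2\ell^2\log M)^{-r/d}\qquad(M\ge2,\ \ell\ge1).
\]
Lemma~\ref{lem:relu} transfers this bound to $\sigma$. For (a), take $\ell=1$, $L_0=2a$ and $M=\lfloor N/(ab)\rfloor$. For (b), take $M=2$ and let $\ell$ be the integer part of a small constant multiple of $W$. Small values of $N$ and $W$ are covered by the zero network.
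\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
By \cite[Theorem~5.1]{YZ}, any activation with a nonzero second derivative at some point attains the error $\mathcal O(W^{-\gamma})$ at depth $\mathcal O(W^{\gamma d/r-1})$. Lemma~\ref{lem:relu} provides such a point. Conversely, Theorem~\ref{thm:vc} with $\kappa=L$, \eqref{eq:arch} and Lemma~\ref{lem:lower} show that the error at depth at most $L$ is at least $c(WL\log W)^{-r/d}$.
\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:approx}}\label{ap:approx}

Use the coordinate $u=x$ on each $[a_j,a_{j+1}]$ and $u=1/x$ on the two tails. On each of these finitely many parts, $\rho(x)=P(x)+g(u)$ with $P$ a polynomial and $g$ Gevrey on a compact interval $I$. Choose one $s$ in \eqref{eq:gevrey} for all parts.

Divide $I$ into equal subintervals of length at most $\ell\le1$. On each subinterval, let $H$ be the polynomial of degree at most $2n+1$ that matches $g,g',\dots,g^{(n)}$ at both endpoints. The remainder $R=g-H$ has $2n+2$ zeros there, counted with multiplicity. By Rolle's theorem, each $R^{(k)}$ with $k\le2n+1$ has a zero in the subinterval. Integrating $R^{(2n+2)}=g^{(2n+2)}$ repeatedly gives
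\[
\max_{k\le n}\|R^{(k)}\|_\infty\le\ell^{\,n+2}(2n+4)^{s(2n+3)}\le\bigl(\ell\,(2n+4)^{2s}\bigr)^{n+2}=:\beta .
\]
Define $\rho_n(x)=P(x)+H(u)$ on the corresponding interval of the $x$-axis.

In the variable $t=\varphi(x)$ we have $u=\tan(t/2)$ or $u=\cot(t/2)$. In both cases $u$ is holomorphic near the closed arc in question. So there is $r_0\in(0,1]$, independent of $n$, such that $u$ is holomorphic and $|u(z)-u(t)|\le1$ on the disc $|z-t|\le r_0$, for every $t$ in the arc. The derivatives of $R\circ u$ at $t$ up to order $n$ do not change if $R$ is replaced by its Taylor polynomial of degree $n$ at $u(t)$. After this replacement the composition is bounded by $3\beta$ on the disc. Cauchy's estimate yields
\[
\max_{k\le n}|(R\circ u)^{(k)}(t)|\le3\,n!\,r_0^{-n}\beta .
\]
For $\ell=r_0(2n+4)^{-2s}/(4n)$ the right side is at most $2^{-n}$.

The functions $R\circ u$ vanish together with their first $n$ derivatives at all subdivision points, including $t=\pm\pi$. They therefore glue to a function $h_n\in C^n(\T)$, and $\rho_n=\rho-h_n\circ\varphi$ is continuous. It has $\mathcal O(1/\ell)$ pieces of degree $\mathcal O(n)$. There are no poles on the pieces, because the tails do not contain $0$. Both quantities are at most $n^A$ for a suitable $A$ and all $n\ge2$.

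If $\rho=g\circ\varphi$ is circular, let instead $h_n$ be the part of the Fourier series of $g$ with frequencies $|k|>M$. From $|\hat g_k|\le|k|^{-2n-2}\|g^{(2n+2)}\|_\infty$ we obtain
\[
\|h_n\|_{C^n}\le4M^{-n}(2n+4)^{s(2n+3)}\le2^{-n}\qquad\text{for }M=\lceil4(2n+4)^{4s}\rceil .
\]
The function $\rho_n=(g-h_n)\circ\varphi$ is rational of degree at most $2M$ and has no real poles. \qed

\subsection{Proof of Lemma~\ref{lem:interp}}\label{ap:interp}

After adding points we may assume that there are exactly $q$ distinct points $t_1,\dots,t_q$. Put $z_a=e^{it_a}$ and regard $h=\sum_k\hat h_kz^k$ as a function on the unit circle.

Let $0\le j<q$ and $k\ge1$. The divided difference of $z^k$ at $z_1,\dots,z_{j+1}$ is the sum of all monomials of degree $k-j$ in these points. Its modulus is at most $\binom kj\le k^j$. The divided difference of $z^{-k}$ is $(-1)^j(z_1\cdots z_{j+1})^{-1}$ times the sum of all monomials of degree $k-1$ in their reciprocals. Its modulus is at most $\binom{k-1+j}{j}\le k^j$. Since $|\hat h_k|\le|k|^{-q-1}\|h\|_{C^{q+1}}$ for $k\ne0$, it follows that
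\[
\bigl|h[z_1,\dots,z_{j+1}]\bigr|\le\Bigl(1+2\sum_{k\ge1}k^{-2}\Bigr)\|h\|_{C^{q+1}}\le5\|h\|_{C^{q+1}} .
\]
Hence the Newton interpolation polynomial
\[
P(z)=\sum_{j=0}^{q-1}h[z_1,\dots,z_{j+1}]\prod_{a\le j}(z-z_a)
\]
is bounded by $5\cdot2^q\|h\|_{C^{q+1}}$ on the unit circle. The function $\operatorname{Re}P(e^{it})$ interpolates $h$ and is a real linear combination of the $\chi_k$ with $|k|<q$. By orthonormality, its coefficients obey the same bound. \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{ap:count}

We follow the arguments of \cite{GJ,BMM}, with the inputs included among the variables. Let $\Theta=(x_1,\dots,x_m,\theta_1,\dots,\theta_m)$. After adding unused variables, $\Theta\in\R^\nu$ with $\nu=2mW$. Warren's theorem, in the form given in \cite{GJ}, says that $s\ge\nu$ polynomials of degree at most $\Delta$ on $\R^\nu$ take at most $(8e\Delta s/\nu)^\nu$ sign vectors in $\{-,0,+\}^s$. Repeating each polynomial $\nu$ times gives the bound
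\begin{equation}\label{eq:warren}
(8e\Delta s)^\nu\qquad\text{for all }s\ge1 .
\end{equation}

The \emph{level} of a hidden unit is the largest number of hidden units on a path that ends at it. The output unit is given level $L+1$. Consider the computation of $\Phi_\tau(x_i;\theta_j)$, and assign a piece to each hidden unit of level less than $l$. On the set of $\Theta$ for which these pre-activations lie in their assigned pieces, each pre-activation of level at most $l$ is a quotient $F/G$ of fixed polynomials, and $G\neq0$. Let $\Delta_l$ bound their degrees. We may take $\Delta_1=2$. Applying $\tau$ multiplies the degrees by at most $K$, and a pre-activation is a sum of at most $W$ terms. Taking a common denominator gives $\Delta_{l+1}\le WK\Delta_l+2\le2WK\Delta_l$. So all degrees are at most $\Delta=(2WK)^{L+1}$. The position of $F/G$ relative to a real number $b$ is determined by the sign of $(F-bG)G$, which has degree at most $2\Delta$. We take for $b$ the breakpoints at hidden units, and $b=0$ at the output. A pre-activation equal to a breakpoint is assigned to the piece on its left.

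We now count in three ways. First, partition $\R^\nu$ successively by the pieces used at the levels $1,\dots,L$ in all $m^2$ computations, and finally by the signs of the outputs. In each of these $L+1$ rounds, each class is split by at most $m^2WK$ polynomials. By \eqref{eq:warren}, the number of matrices is at most
\[
(16e\Delta m^2WK)^{\nu(L+1)}.
\]
Second, take the polynomials for all assignments of pieces at once. Each computation has at most $K^U$ assignments, so there are at most $m^2WK^{U+1}$ polynomials. By induction on the level, their signs determine the matrix. This gives the bound
\[
(16e\Delta m^2WK^{U+1})^{\nu}.
\]
Third, if there is a single piece, only the $m^2$ output polynomials matter, which gives $(16e\Delta m^2)^\nu$.

The logarithms of these three bounds are at most an absolute constant times $mW\log(2mWK)$ multiplied by $L^2$, by $U$ and by $L$, respectively. In the second case we use $L\le U$. \qed

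\subsection{Proof of Lemma~\ref{lem:lower}}\label{ap:lower}

Put $M=\lceil(20V)^{1/d}\rceil$ and $m=M^d\ge20V$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\psi=1$ on $Q=[1/4,3/4]^d$. There is $c_0=c_0(r,d)>0$ such that all the functions
\[
f_\omega(x)=c_0M^{-r}\sum_{i\in\{0,\dots,M-1\}^d}\omega_i\,\psi(Mx-i),\qquad\omega\in\{-1,1\}^m,
\]
belong to $\mathcal H^{r,1}$. Suppose that each $f_\omega$ has an approximant $\Phi_\omega\in\mathcal F$ with $L^1$ error at most $c_0M^{-r}2^{-d}/40$. For $t\in Q$, let $D_\omega(t)$ be the number of $i$ for which the sign of $\Phi_\omega((i+t)/M)$ differs from $\omega_i$, where $0$ counts as negative. Then
\[
\|f_\omega-\Phi_\omega\|_{L^1}\ge\frac{c_0M^{-r}}m\int_QD_\omega(t)\,dt .
\]
So the mean of $D_\omega(t)$ over $\omega$ and $t\in Q$ is at most $m/40$. Hence there is $t$ such that $D_\omega(t)\le m/20$ for at least half of the vectors $\omega$.

Let $B=\sum_{j\le m/20}\binom mj\le2^{0.3m}$. By the Sauer--Shelah lemma, $\mathcal F$ has at most $2^VB$ sign vectors on the points $(i+t)/M$. Each is within Hamming distance $m/20$ of $B$ vectors $\omega$. Thus $2^{m-1}\le2^VB^2\le2^{0.65m}$, which is false for $m\ge20$. Therefore $\E_1(\mathcal F)\ge c_0M^{-r}2^{-d}/40$. \qed

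\subsection{Proof of Lemma~\ref{lem:relu}}\label{ap:relu}

Choose $x_0$ near which $\rho$ is smooth. The first and second derivatives of $e^{i\varphi(x)}=-1+2/(1-ix)$ vanish nowhere. So $\sigma'(x_0)$ and $\sigma''(x_0)$ are nonconstant affine functions of $(\xi_{-1},\xi_1)$, and both are almost surely nonzero. As $h\to0$,
\begin{equation}\label{eq:diff}
\frac{\sigma(x_0+hx)-\sigma(x_0)}{h\sigma'(x_0)}\to x,\qquad
\frac{\sigma(x_0+hx)+\sigma(x_0-hx)-2\sigma(x_0)}{h^2\sigma''(x_0)}\to x^2
\end{equation}
locally uniformly. Thus one unit approximates the identity, and four units approximate the product $xy=((x+y)^2-(x-y)^2)/4$.

Let $\rho$ be sigmoidal. The perturbation is bounded and has equal limits at $\pm\infty$, so $\sigma$ satisfies the same condition at infinity as $\rho$. If this condition holds with an exponent $k\ge1$, then $t^{-k}\sigma(tx)\to\max(0,x)^k$ locally uniformly as $t\to\infty$. A difference quotient of order $k-1$ then approximates $k!\max(0,x)$ with one layer of $k$ units. If instead $\sigma$ has distinct finite limits $c_\pm$, then
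\[
x\cdot\frac{\sigma(tx)-c_-}{c_+-c_-}\to\max(0,x)
\]
locally uniformly. By \eqref{eq:diff}, two layers of at most four units approximate the left side.

Replace each ReLU by such a subnetwork, merge consecutive affine maps, and reach the depth $L'$ by appending approximate identities. Locally uniform convergence of continuous maps is preserved under composition, so the lemma follows. \qed

\section{Individual activation functions}\label{app:sharp}

We first show that ``almost every'' cannot be replaced by ``every'' in Theorems~\ref{thm:main} and~\ref{thm:vc}. We give $[-1,1]^\Z$ the product topology.

\begin{proposition}
Let $\rho=\rho_2$, and fix $\delta$, $r$ and $d$. For all $\xi$ in a dense $G_\delta$ subset of $[-1,1]^\Z$,
\[
\liminf_{W\to\infty}W^a\,\E_\infty(\mathtt M_{\sigma_\xi}(W))=0\qquad\text{for every }a>0 .
\]
\end{proposition}

\begin{proof}
For $a\in\N$, let $O_a$ be the set of $\xi$ such that $\E_\infty(\mathtt M_{\sigma_\xi}(W))<W^{-a}$ for some $W\ge a$. By Baire's theorem it suffices to show that $O_a$ is open and dense. The ball $\mathcal H^{r,1}$ is totally bounded in the uniform norm, so finitely many networks witness the strict inequality. They depend continuously on $\xi$. Hence $O_a$ is open.

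For density, prescribe $\xi_k$ for $|k|\le J$. Put $\xi_K=1$ for a large multiple $K$ of $4$, and set the remaining coordinates to zero. There is a polynomial $P$ of degree at most $2J$, independent of $K$, such that
\[
(1+x^2)^J\sigma_\xi(x)-P(x)=\delta e^{-K}(1+x^2)^J\chi_K(\varphi(x))\qquad(x<0).
\]
Let $G_K(u)$ be $2^{-J}\delta^{-1}e^K$ times the left side at $x=-1+u/K$. Since $\varphi(-1)=-\pi/2$ and $\varphi'(-1)=1$, we have $G_K(u)\to\sqrt2\sin(u+\pi/4)$ locally uniformly as $K\to\infty$. Moreover, $t^{-2}\sigma_\xi(tx)\to\rho_2(x)$ uniformly as $t\to\infty$. So a bounded number of $\sigma_\xi$-units approximates a product, the identity or a ReLU on any compact set, to any accuracy. The same is then true of $G_K$, with a number of units that depends only on $J$.

By \cite[Theorem~6.1]{YZ}, networks with $W$ parameters that use both the ReLU and the sine approximate $\mathcal H^{r,1}$ uniformly within $e^{-c\sqrt W}$, where $c=c(r,d)>0$. Fix $W$, and select finitely many such networks that approximate the ball within $2e^{-c\sqrt W}$. Take $K$ large, and replace each of their units by a sufficiently accurate $\sigma_\xi$-subnetwork. This gives
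\[
\E_\infty(\mathtt M_{\sigma_\xi}(C_JW))\le3e^{-c\sqrt W},
\]
where $C_J$ depends only on $J$. If $W$ was chosen large enough, then $\xi\in O_a$.
\end{proof}

Condition \eqref{eq:gevrey} says that $\log\|g^{(k)}\|_\infty\le\mathcal O(k\log k)$. Theorem~\ref{thm:vc} fails if $\log k$ is replaced by any sequence of larger order.

\begin{proposition}
Let $\lambda_k\ge0$ and $\lambda_k/\log k\to\infty$. There is $g\in C^\infty(\R)$ with $\|g^{(k)}\|_\infty\le e^{k\lambda_k}$ for all $k\ge0$, and with the following property. If $\sigma$ is continuous and $\sigma-g$ is Gevrey on $[0,1]$, then $\VC(\A,\sigma)/(W\log W)$ is unbounded over the architectures of depth $2$.
\end{proposition}

\begin{proof}
Choose positive multiples $k_j$ of $4$, and put $K_j=k_j^{2j}$. We require that $k_{j+1}\ge K_j$, and that $\lambda_l\ge2j\log(4l)$ for all $l>k_j/4$. Let
\[
g(x)=\sum_{j\ge1}k_j^{-jk_j}\sin(K_jx).
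\]
The $l$th derivative of the $j$th term is bounded by $k_j^{\,j(2l-k_j)}$. This is at most $2^{-j}$ for $l\le k_j/4$, and at most $2^{-j}e^{l\lambda_l}$ otherwise. The derivative bounds follow.

Let $k=k_j$. In $\sigma^{(k)}$ on $[0,1]$, the $j$th term contributes $k^{jk}\sin(K_jx)$. The earlier terms contribute at most $k^k$, the later terms at most $1$, and $\sigma-g$ at most $(k+2)^{s(k+1)}$. So for large $j$, a multiple of a $k$th difference quotient of $\sigma$ is a network $F$ with one layer of $k+1$ units such that $|F(x)-\sin(K_jx)|<1/2$ on $[0,1/2]$.

Put $b=\lfloor\log_{16}K_j\rfloor$ and $t_i=2\pi\cdot16^{i-1}/K_j<1/2$ for $1\le i\le b$. Let $w=\sum_{i\le b}c_i16^{-i}$ with $c_i\in\{4,12\}$. Then $\sin(K_jt_iw)$ exceeds $0.9$ if $c_i=4$, and is below $-0.9$ if $c_i=12$. Hence the functions $x\mapsto F(\langle\theta,x\rangle)$, $\theta\in[0,1]^k$, take all strict sign patterns on the $kb$ points $t_i\mathbf e_a\in\R^k$. By the first formula in \eqref{eq:diff}, applied at a point where $\sigma'\ne0$, one unit approximates $\langle\theta,x\rangle$. The resulting architecture has depth $2$, $W=4k+5$ parameters, and VC dimension at least $kb\asymp jW\log W$.
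\end{proof}

Finally, Lemmas~\ref{lem:approx} and~\ref{lem:count} apply to the unperturbed activation when the weights are bounded. The method is that of \cite{MM}, and the bound on the weights enters only through its double logarithm.

\begin{proposition}\label{prop:fixed}
Let $\rho$ be admissible and Lipschitz, and let $B\ge3$. Let $\mathcal F$ be the class computed by one architecture with activation $\rho$ and all parameters in $[-B,B]$. Then, with $\kappa=\min(L^2,U)$ and $c=c(\rho,r,d)>0$,
\[
\E_1(\mathcal F)\ge c\,\bigl(W\kappa\log(W\log B)\bigr)^{-r/d}.
\]
\end{proposition}

\begin{proof}
Let $n=\lceil C_1W^2\log B\rceil$. By Lemma~\ref{lem:count}, every $m\le\VC(\A,\rho_n)$ satisfies $m\le C_0W\kappa\log(2mWn^A)$. Hence $\VC(\A,\rho_n)\le V:=C_2W\kappa\log(Wn)$, with $C_2=C_2(\rho)$. By Lemma~\ref{lem:lower}, the $\rho_n$-networks have error at least $c'V^{-r/d}$.

Let $\ell\ge1$ be a Lipschitz constant of $\rho$. Since $\|\rho-\rho_n\|_\infty\le2^{-n}$, induction on the level shows that replacing $\rho$ by $\rho_n$ changes the output of a network in $\mathcal F$ by at most $(2\ell WB)^L2^{-n}$. For $C_1=C_1(\rho,r,d)$ large, this is at most $2^{-n/2}\le c'V^{-r/d}/2$.
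\end{proof}

\end{document}
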